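\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{An Entropy Plotkin-type Bound on Function-Correcting Codes and Its Asymptotic Tightness for Binary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Plotkin-type bound of Jagatti and Rajan (2026) on the redundancy of a $t$-error function-correcting code for a function on $\F_q^k$ subtracts a loss that is linear in $k$. We show that, for every nonconstant function and every $t$, this loss can be replaced by $\frac{q}{q-1}\sqrt{2kH}$, where $H$ is the entropy in nats of the function value of a uniform message. For $q=2$ it can be replaced by $2kG(H/k)\le\sqrt{8kH/3}$, with $G$ explicit. The binary bound is asymptotically best possible. Among functions with $m$ preimage sets of equal size, and for $t$ above an explicit threshold depending on $k$ and $m$, the least redundancy is $2(2t+1)(1-1/m)-(2+o(1))kG((\ln m)/k)$ as $m\to\infty$. For fixed $q>2$, in the same regime, the loss is optimal up to an absolute constant factor. We also give a bound for monomial mappings whose loss is governed by the number of function values.
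\end{abstract}

\section{Introduction}
A receiver often has to recover one attribute of a message reliably, even when the rest of the message is allowed to be corrupted. The function-correcting codes (FCCs) of Lenz et al.~\cite{lenz} append redundancy to a message $x\in\F_q^k$ so that $f(x)$ survives $t$ symbol errors. The least possible redundancy is denoted by $r_f(k,t)$. A Plotkin bound for any chosen set of messages is given in~\cite{lenz} for $q=2$ and in~\cite{data} for all $q$. Linear functions are treated in~\cite{premlal}, Hamming-weight functions in~\cite{ge}, and large fields in~\cite{ly}.

For arbitrary functions, Jagatti and Rajan~\cite[Theorem~2]{source} obtained a bound in closed form. Let the preimage sets of $f$ have sizes $\ell_1,\dots,\ell_m$, and put $\kappa=q^{-2k}\sum_g\ell_g^2$. Let $S$ be the sum of $d_H(x,y)$ over the ordered pairs with $f(x)=f(y)$. Their bound reads
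\begin{equation}\label{eq:old}
r_f(k,t)\ge\frac{q}{q-1}\bigl[(2t+1)(1-\kappa)-T_0\bigr],
\end{equation}
where $T_0=\frac{q-1}{q}k-q^{-2k}S$. Versions for other distances appear in~\cite{wg,bsym}. The Hamming case of~\cite{wg} is again~\eqref{eq:old}, and the construction of codes meeting it is left open there.

Each coordinate contributes at most $\frac{q-1}{q}\sum_g\ell_g^2$ to $S$. Hence every function has
\begin{equation}\label{eq:T0}
T_0\ge\frac{q-1}{q}\,k(1-\kappa),
\end{equation}
and~\eqref{eq:old} is vacuous unless $2t+1>\frac{q-1}{q}k$. In this paper we ask how much of the loss $T_0$ is necessary. Our contributions are the following.

\begin{itemize}
\item For every nonconstant function and every $t$, we show that $T_0$ can be replaced by an explicit quantity not exceeding $\sqrt{2kH}$, where $H$ is the entropy of $f$ (Theorem~\ref{thm:main}).

\item We construct codes showing that this quantity is asymptotically optimal for $q=2$, and optimal up to an absolute constant factor for $q>2$ (Theorems~\ref{thm:code} and~\ref{thm:sharp}). Optimality here refers to the least redundancy among functions with $m$ equal preimage sets, as $m\to\infty$, for large $t$.

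\item For each individual function with $m>q$ values, we locate the best loss valid for all $t$ within a factor of two, up to an additive $O(1+qk/m)$ (Corollary~\ref{cor:every}). We apply this to monomial mappings (Theorem~\ref{thm:mono}).
\end{itemize}

The lower bound applies Plotkin's count, as in~\cite{lenz}, to one message from each preimage set. The new step is to show that these messages can always be chosen close together. For this we adapt Marton's sequential coupling~\cite{marton} to many sets at once. Generating biased bits from uniform variables, as we do for $q=2$, also underlies a transportation inequality of Augeri~\cite{augeri}. The code construction uses Lipschitz potentials in the manner of Kantorovich duality, and the extremal functions come from a soft-covering argument in the style of Wyner~\cite{wyner}. Isoperimetry has been applied to FCCs in~\cite{syst}, for non-systematic encodings of two-valued functions.

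\subsection{Notations}
We write $[m]=\{1,\dots,m\}$, and $d_H(x,\A)$ for the Hamming distance from $x$ to a set $\A$. The indicator of a condition is $\mathbf 1(\cdot)$. Entropies are in nats, and $D(P)$ is the relative entropy of a distribution $P$ on $\F_q$ with respect to the uniform distribution. A map $\phi$ is $1$-Lipschitz if $|\phi(x)-\phi(y)|\le d_H(x,y)$ for all $x,y$.

\section{Preliminaries}
Throughout, $f$ is a function on $\F_q^k$ with $m\ge2$ values and preimage sets $\A_1,\dots,\A_m$. We put $\mu_g=|\A_g|/q^k$, so that $\kappa=\sum_g\mu_g^2$. The entropy of $f$ is $H=\sum_g\mu_g\ln(1/\mu_g)$.

\subsection{Function-Correcting Codes}
\begin{definition}[\cite{lenz}]
An encoding $x\mapsto(x,p(x))$ with $p(x)\in\F_q^r$ is an $(f,t)$-FCC if
\[
d_H(x,y)+d_H(p(x),p(y))\ge2t+1
\]
whenever $f(x)\ne f(y)$. The least such $r$ is $r_f(k,t)$.
\end{definition}

\begin{definition}
A colouring $[m]\to\F_q$ is \emph{balanced} if each colour is used $\lfloor m/q\rfloor$ or $\lceil m/q\rceil$ times. We denote by $\alpha_m$ the fraction of pairs of distinct elements that a balanced colouring separates.
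\end{definition}

By convexity, no colouring separates more pairs than a balanced one. If $q\mid m$, then $1/\alpha_m=\frac{q}{q-1}(1-\frac1m)$. We use the Plotkin count of~\cite{lenz,data} in the following form.

\begin{lemma}\label{lem:plotkin}
Let $x_1,\dots,x_N$, $N\ge2$, have distinct function values, and let $\bar d$ be the average of $d_H(x_g,x_h)$ over $g\ne h$. Then
\begin{equation}\label{eq:pl1}
\alpha_N\,r_f(k,t)\ge2t+1-\bar d.
\end{equation}
Moreover, for every probability vector $w$ on $[N]$,
\begin{multline}\label{eq:pl2}
\frac{q-1}{q}\,r_f(k,t)\ge(2t+1)\Bigl(1-\sum_gw_g^2\Bigr)\\
-\sum_{g,h}w_gw_h\,d_H(x_g,x_h).
\end{multline}
\end{lemma}
\begin{proof}
For $g\ne h$ we have $d_H(p(x_g),p(x_h))\ge2t+1-d_H(x_g,x_h)$. A parity coordinate separates at most a fraction $\alpha_N$ of the pairs, so averaging gives~\eqref{eq:pl1}. For~\eqref{eq:pl2}, sum with weights $w_gw_h$. A coordinate in which the symbol $a$ has total weight $W_a$ contributes $1-\sum_aW_a^2\le1-1/q$.
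\end{proof}

\subsection{The Function $G$}
\begin{definition}
For $\lambda>0$ and $R\ge0$, let
\begin{gather*}
\Lambda(\lambda)=\int_0^1\ln\cosh(\lambda u)\,du,\\
I(\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda),\qquad
G(R)=\inf_{\lambda>0}\frac{R+\Lambda(\lambda)}{\lambda}.
\end{gather*}
\end{definition}

\begin{lemma}\label{lem:G}
The function $G$ is concave and nondecreasing, and the following hold.
\begin{enumerate}
\item $I$ is an increasing bijection from $(0,\infty)$ to $(0,\ln2)$, and $G(I(\lambda))=\Lambda'(\lambda)$.
\item $0\le G(R)\le\sqrt{2R/3}$, and $G(R)\sim\sqrt{2R/3}$ as $R\to0$.
\item $G(R)\le\frac12-\frac{6}{\pi^2}(\ln2-R)^2$ for $R<\ln2$, and $G(R)=\frac12$ for $R\ge\ln2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $G$ is an infimum of increasing affine functions. The value $I(\lambda)$ is the average of $y\tanh y-\ln\cosh y$ over $[0,\lambda]$, and this integrand increases from $0$ to $\ln2$. Convexity of $\Lambda$ gives $I(\lambda)+\Lambda(y)\ge y\Lambda'(\lambda)$, with equality at $y=\lambda$. This proves 1).

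The upper bound in 2) follows from $\Lambda(\lambda)\le\lambda^2/6$. The asymptotic statement follows from 1), since $I(\lambda)\sim\lambda^2/6$ and $\Lambda'(\lambda)\sim\lambda/3$ as $\lambda\to0$.

Finally, $\ln\cosh y=y-\ln2+\ln(1+e^{-2y})$ gives
\[
0\le\Lambda(\lambda)-\frac\lambda2+\ln2\le\frac{\pi^2}{24\lambda}.
\]
For $R<\ln2$, take $1/\lambda=12(\ln2-R)/\pi^2$. For $R\ge\ln2$, the left inequality gives $G(R)\ge\frac12$, and $\lambda\to\infty$ gives equality.
\end{proof}

\section{Entropy Plotkin-type Bound for Arbitrary Functions}
This section contains the main lower bound. For $y\ge0$, define
\[
\Phi(y)=\begin{cases}
kG(y/k), & q=2,\\[2pt]
\min\bigl\{\sqrt{2ky},\ \frac{q-1}{q}k\bigr\}, & q>2.
\end{cases}
\]

\begin{theorem}\label{thm:main}
For every function $f$ on $\F_q^k$ with $m\ge2$ values and every $t$,
\begin{multline}\label{eq:main}
r_f(k,t)\ge\frac{q}{q-1}\bigl[(2t+1)(1-\kappa)\\
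-\min\{T_0,\Phi(H)\}\bigr].
\end{multline}
More generally, let $w$ be any probability vector on $[m]$, and put $H_w=\sum_gw_g\ln(1/\mu_g)$. Then
\begin{multline}\label{eq:mainw}
r_f(k,t)\ge\frac{q}{q-1}\Bigl[(2t+1)\Bigl(1-\sum_gw_g^2\Bigr)\\
-\Phi(H_w)\Bigr].
\end{multline}
With $\bar H=\frac1m\sum_g\ln(1/\mu_g)$, we also have
\begin{equation}\label{eq:mainu}
r_f(k,t)\ge\frac1{\alpha_m}\Bigl[2t+1-\frac{m}{m-1}\Phi(\bar H)\Bigr].
\end{equation}
\end{theorem}

\begin{proof}
We first show that there are $x_g\in\A_g$ with
\begin{equation}\label{eq:reps}
\sum_{g,h}w_gw_h\,d_H(x_g,x_h)\le\Phi(H_w).
\end{equation}
Generate random vectors $X_1,\dots,X_m$ together, one coordinate at a time. At step $i$, let $P_{g,i}$ be the distribution of the $i$th coordinate of a uniform element of $\A_g$, conditioned on agreeing with $X_g$ in the first $i-1$ coordinates. Given the whole past, draw $(X_{1,i},\dots,X_{m,i})$ from a joint distribution with marginals $P_{1,i},\dots,P_{m,i}$, specified below. For any such choice, $X_g$ is uniform on $\A_g$. The chain rule gives $\sum_i\E D(P_{g,i})=\ln(1/\mu_g)$, and so
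\begin{equation}\label{eq:chain}
\sum_{i=1}^k\sum_gw_g\,\E D(P_{g,i})=H_w.
\end{equation}
Put $T=\sum_{g,h}w_gw_h\,d_H(X_g,X_h)$. It suffices to show that $\E T\le\Phi(H_w)$.

\textbf{Case 1: $q>2$.} At step $i$ draw a uniform symbol $Z_i$, and couple each $X_{g,i}$ maximally with it, independently given $Z_i$. By Pinsker's inequality, $X_{g,i}\ne Z_i$ has conditional probability at most $\sqrt{D(P_{g,i})/2}$. The triangle inequality, Jensen's inequality and~\eqref{eq:chain} give
\[
\E T\le2\sum_{i,g}w_g\,\E\sqrt{D(P_{g,i})/2}\le\sqrt{2kH_w}.
\]
Also $T\le\frac{q-1}{q}k$, by the count in Lemma~\ref{lem:plotkin}.

\textbf{Case 2: $q=2$.} At step $i$ put $a_g=P_{g,i}(1)$. Draw one uniform variable $U\in[0,1]$, and set $X_{g,i}=\mathbf 1(U\le a_g)$ for all $g$. Given the past, the expected contribution of this coordinate to $T$ is
\[
T_i=\sum_{g,h}w_gw_h|a_g-a_h|.
\]
Relabel so that $a_1\le\dots\le a_m$, and let
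\[
\vartheta_g=\sum_{h<g}w_h-\sum_{h>g}w_h.
\]
Since $\sum_gw_g\vartheta_g=0$, we have $T_i=\sum_gw_g\vartheta_g(2a_g-1)$. The Gibbs variational inequality states that, for every real $y$,
\[
y(2a_g-1)\le D(P_{g,i})+\ln\cosh y.
\]
The numbers $\vartheta_g$ are the midpoints of consecutive intervals of lengths $2w_g$ that tile $[-1,1]$. As $\ln\cosh$ is convex and even, it follows that $\sum_gw_g\ln\cosh(\lambda\vartheta_g)\le\Lambda(\lambda)$. Taking $y=\lambda\vartheta_g$, we obtain
\[
\lambda T_i\le\sum_gw_gD(P_{g,i})+\Lambda(\lambda).
\]
By~\eqref{eq:chain}, $\lambda\,\E T\le H_w+k\Lambda(\lambda)$ for every $\lambda>0$. Hence $\E T\le kG(H_w/k)$, and~\eqref{eq:reps} is proved.

Substituting~\eqref{eq:reps} in~\eqref{eq:pl2} gives~\eqref{eq:mainw}. Taking $w$ uniform and using~\eqref{eq:pl1} gives~\eqref{eq:mainu}. Finally, take $w=\mu$, so that $H_w=H$. Independent uniform $X_g\in\A_g$ give
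\[
\E T=q^{-2k}\sum_{f(x)\ne f(y)}d_H(x,y)=T_0.
\]
The better of the two choices of messages gives~\eqref{eq:main}.
\end{proof}

\subsection{Comparison with the Earlier Bound}
The bound~\eqref{eq:main} contains~\eqref{eq:old}, and hence the classical Plotkin bound for bijections. By~\eqref{eq:T0}, it is strictly larger whenever $\Phi(H)<\frac{q-1}{q}k(1-\kappa)$. In that case $S$ need not be computed.

For instance, let $q=2$ and $k\ge8$. The improvement is then strict for every function with $2^b$ equal preimage sets, $1\le b<k$. For $b=1$ this follows from part 2) of Lemma~\ref{lem:G}. For $b\ge2$, by part 3), it suffices that $2^b(k-b)^2\ge2k^2$. This holds at $b=2$ and $b=k-1$, and the left side is log-concave in $b$.

\begin{example}
Let $f$ be any function on $\F_2^{1000}$ with $16$ equal preimage sets, and let $t=100$. The right side of~\eqref{eq:old} is negative, and the bound $r_f\ge2t$ of~\cite{lenz} gives $200$. Theorem~\ref{thm:main} gives
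\[
r_f\ge402\cdot\tfrac{15}{16}-\sqrt{8000(\ln16)/3}>290.
\]
Encoding the function value by $25$ copies of the $[15,4,8]$ simplex code gives $r_f\le375$.
\end{example}

\subsection{Functions with Small Preimage Sets}
\begin{corollary}
If $L\ge3$ and $\mu_g\le1/L$ for all $g$, then
\[
r_f(k,t)\ge\frac{q}{q-1}\Bigl[(2t+1)\Bigl(1-\frac3L\Bigr)-\sqrt{2k\ln L}\Bigr].
\]
\end{corollary}
\begin{proof}
Merge the preimage sets greedily into groups with densities in $[1/L,3/L)$. An FCC for $f$ is also an FCC for the merged function, which has $\kappa\le3/L$ and $H\le\ln L$.
\end{proof}

Thus $r_f(k,t)\ge(1-o(1))\frac{2qt}{q-1}$ whenever $\max_g\mu_g\to0$ and $t/\sqrt k\to\infty$. For $q=2$ the scale $\sqrt k$ cannot be lowered. Indeed, $\lfloor d_H(x,0)/(t+1)\rfloor$ has redundancy $2t$ by~\cite[Theorem~2.7]{ge}, and it has $\max_g\mu_g\to0$ when $t=o(\sqrt k)$.

\section{Tightness of the Bound}
In this section we construct codes that turn distance in the message part into a saving of redundancy. The parity of a message depends on its position inside its preimage set, and not only on its function value.

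\subsection{Codes from Lipschitz Potentials}
\begin{definition}
A \emph{system of potentials bounded by $B>0$} consists of $1$-Lipschitz maps $\phi_{gh}:\F_q^k\to[-B,B]$, for $g\ne h$ in $[m]$, with $\phi_{hg}=-\phi_{gh}$. Its \emph{value} for $f$ is $\beta=\frac1m\sum_g\beta_g$, where
\[
\beta_g=\min_{x\in\A_g}\frac1{m-1}\sum_{h\ne g}\phi_{gh}(x).
\]
\end{definition}

\begin{theorem}\label{thm:code}
Let $m>q$, and let $f$ have a system of potentials bounded by $B$ with value $\beta$. Put $C=9+\frac{8qB}{m}\mathbf 1(q\mid m)$. Then
\begin{equation}\label{eq:code}
r_f(k,t)\le\frac{2t+1-2\beta+C}{\alpha_m}
\end{equation}
for infinitely many $t$. If $m$ is a power of $q$, then~\eqref{eq:code} holds for all $t\ge m(4qB+m+1)\min\{q^k,mq^m\}$.
\end{theorem}

We use two standard facts~\cite{vlw}. First, if a real matrix has integer row and column sums, its entries can be rounded up or down without changing these sums. Second, a $J$-regular bipartite multigraph is a disjoint union of $J$ perfect matchings (K\H{o}nig's theorem).

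\begin{proof}
\textbf{Step 1: A base code.} A \emph{frame} is an $m\times n_0$ array whose columns are balanced colourings and whose rows are pairwise at distance $\alpha_mn_0$. If $m$ is a power of $q$, we use the simplex code, with $n_0=(m-1)/(q-1)$. Otherwise we use all $n_0=m!$ permutations of one balanced column. By permuting rows and relabelling symbols, a frame can be made to contain any prescribed balanced colouring as a column.

Let $r=Nn_0+j$ with $0\le j<n_0$, where $j=0$ unless $m$ is a power of $q$. Then $qj\le2m$. The base words $c_1,\dots,c_m\in\F_q^r$ are the rows of $N$ frames, chosen in Step~4, followed by $j$ copies of a fixed balanced column. Write
\[
d_H(c_g,c_h)=\alpha_mr-2e_{gh}.
\]
The numbers $e_{gh}=e_{hg}$ do not depend on the choice of frames, and they lie in an interval of length $j/2$. They also satisfy $\sum_{h\ne g}e_{gh}=0$, because for $q\mid m$ a balanced column separates $g$ from exactly $\alpha_m(m-1)$ indices.

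\textbf{Step 2: The required corrections.} For $x\in\A_g$ and $h\ne g$, define
\[
\xi_h(x)=\beta+\frac{m-1}{m}(\beta_g-\beta_h)+e_{gh}-\phi_{gh}(x).
\]
The second term has average $\beta_g-\beta$ over $h\ne g$. Hence the average $\bar\xi(x)$ of the numbers $\xi_h(x)$ is at most $0$. These numbers lie in an interval of length $Z=4B+j/2$. Therefore $z_h=\xi_h(x)-\bar\xi(x)$ satisfies
\[
z_h\ge\xi_h(x),\qquad|z_h|\le Z,\qquad\sum_{h\ne g}z_h=0.
\]
For $y\in\A_h$, the Lipschitz condition gives
\begin{align}
\xi_h(x)+\xi_g(y)&=2\beta+2e_{gh}-\phi_{gh}(x)+\phi_{gh}(y)\notag\\
&\ge2\beta+2e_{gh}-d_H(x,y).\label{eq:xi}
\end{align}

\textbf{Step 3: Splitting a correction into moves.} Let $a^+=\lceil m/q\rceil-1$ and $a^-=\lfloor m/q\rfloor$. Then $a^+\ge m/(2q)$, $a^--a^+=\mathbf 1(q\mid m)$, and $a^0=m-1-a^+-a^-\ge0$. Put
\[
J=\Bigl\lceil\frac{(m-1)Z}{2a^+}\Bigr\rceil\le4qB+m+1.
\]
Fix $x\in\A_g$. Consider the nonnegative matrix with one row
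\[
\Bigl(\frac{Ja^+}{m-1}+\frac{z_h}2,\ \ \frac{Ja^-}{m-1}-\frac{z_h}2,\ \ \frac{Ja^0}{m-1}\Bigr)
\]
for each $h\ne g$. Its row sums are $J$, and its column sums are $Ja^+,Ja^-,Ja^0$. Round it to integer rows $(u_h^+,u_h^-,u_h^0)$ with the same sums. Then
\begin{equation}\label{eq:round}
u_h^+-u_h^-\ge\xi_h(x)-2-\frac{J\,\mathbf 1(q\mid m)}{m-1}.
\end{equation}
Take $a^+$, $a^-$ and $a^0$ slots of types $+$, $-$ and $0$, respectively. Join each $h$ to slots of these types by $u_h^+$, $u_h^-$ and $u_h^0$ edges, so that every slot receives $J$ edges. This multigraph splits into $J$ perfect matchings. In the $i$th matching, let $U_i^+$ and $U_i^-$ be the sets of indices matched to slots of types $+$ and $-$. They are disjoint and have sizes $a^+$ and $a^-$. Each $h$ lies in exactly $u_h^\pm$ of the sets $U_i^\pm$. Choose a balanced colouring $\gamma_i(x)$ in which $U_i^+\cup\{g\}$ and $U_i^-$ are two colour classes.

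\textbf{Step 4: The encoding.} As $g$, $i\in[J]$ and $x\in\A_g$ vary, at most $J\min\{q^k,mq^m\}$ distinct triples $(g,i,\gamma_i(x))$ occur. Suppose that $N$ is at least this large. Reserve a separate frame for each triple, with the colouring of the triple as a marked column.

For $x\in\A_g$, obtain $p(x)$ from $c_g$ as follows. For each $i\in[J]$, in the column marked for $(g,i,\gamma_i(x))$, replace the symbol by the colour of $U_i^-$. This move raises the distance to $c_h$ by one for $h\in U_i^+$, and lowers it by one for $h\in U_i^-$. It changes nothing for the other $h\ne g$. The $J$ moves therefore change the distance to $c_h$ by $u_h^+-u_h^-$.

If $y\in\A_h$ with $h\ne g$, then $x$ and $y$ modify disjoint sets of columns, so the two changes add. Moreover,
\[
\frac{2J}{m-1}\le\frac{2qZ}{m}+1\le\frac{8qB}{m}+3.
\]
Together with~\eqref{eq:xi} and~\eqref{eq:round}, this gives
\begin{equation}\label{eq:dist}
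d_H(x,y)+d_H(p(x),p(y))\ge\alpha_mr+2\beta-C+2.
\end{equation}

For each large multiple $r$ of $n_0$, let $2t+1$ be the largest odd integer not exceeding the right side of~\eqref{eq:dist}. Then~\eqref{eq:code} holds for this $t$.

If $m$ is a power of $q$ and $t$ is as in the statement, take the least integer $r$ for which the right side of~\eqref{eq:dist} is at least $2t+1$. Then
\[
r\ge2t-2B\ge t\ge n_0J\min\{q^k,mq^m\}.
\]
So $N$ is large enough, and~\eqref{eq:code} follows from the minimality of $r$.
\end{proof}

Taking all potentials equal to zero shows that, for $m>q$, the coefficient $1/\alpha_m$ in~\eqref{eq:mainu} cannot be increased for any function. We now turn to the loss term.

\subsection{Functions that Meet the Entropy Bound}
Let $\nu=\frac2q\lfloor q/2\rfloor$. Thus $\nu=1$ for even $q$, and $\nu\ge2/3$ always.

\begin{theorem}\label{thm:sharp}
Fix $q$ and $\varepsilon\in(0,1)$. There is a $b_0$ such that, for all $k\ge b\ge b_0$, some function $f$ on $\F_q^k$ with $m=q^b$ preimage sets of equal size satisfies
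\begin{multline*}
r_f(k,t)\le\frac{q}{q-1}\Bigl[(2t+1)\Bigl(1-\frac1m\Bigr)\\
-(1-\varepsilon)\,\nu k\,G\Bigl(\frac{\ln m}{\nu k}\Bigr)\Bigr]
\end{multline*}
for every $t\ge t_0=5qm^2\sqrt k\,\min\{q^k,mq^m\}$.
\end{theorem}

\begin{proof}
Put $\eta=\varepsilon/10$ and $H=\ln m$. Asymptotic notation refers to $b\to\infty$, uniformly in $k\ge b$, with constants depending on $q$ and $\eta$. Define $\lambda$ and $B$ by
\[
I(\lambda)=(1-\eta)\min\Bigl\{\frac{H}{\nu k},\ln2\Bigr\},\qquad2B=\nu k\Lambda'(\lambda).
\]
Lemma~\ref{lem:G}, including the concavity of $G$, gives
\begin{equation}\label{eq:B}
(1-\eta)\,\nu k\,G\Bigl(\frac{H}{\nu k}\Bigr)\le2B\le\sqrt{kH}.
\end{equation}
Since $I(\lambda)\le(1-\eta)\ln2$, the parameter $\lambda$ is bounded. Hence $I(\lambda)=\Theta(\lambda^2)$ and $\Lambda'(\lambda)=\Theta(\lambda)$. As $H\le k\ln q$, we get $k\lambda^2=\Theta(H)$ and $B=\Theta(\sqrt{kH})$.

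\textbf{Step 1: Random potentials.} Fix a map $\chi:\F_q\to\{-1,0,1\}$ that takes each of the values $\pm1$ exactly $\lfloor q/2\rfloor$ times. Let $\theta_{g,i}$, for $g\in[m]$ and $i\in[k]$, be independent and uniform on $[-1,1]$. Define
\begin{align*}
\psi_{gh}(x)&=\frac12\sum_{i=1}^k\sgn(\theta_{g,i}-\theta_{h,i})\,\chi(x_i),\\
L_g(x)&=\prod_{i=1}^k\bigl(1+\chi(x_i)\tanh(\lambda\theta_{g,i})\bigr).
\end{align*}
Let $\phi_{gh}$ be $\psi_{gh}$ clipped to $[-B,B]$. These maps form a system of potentials bounded by $B$. Also $q^{-k}L_g$ is a probability distribution on $\F_q^k$, and $\E L_g(x)=1$ for each fixed $x$. Call the pair $(g,x)$ \emph{good} if
\[
L_g(x)\le m^{1-\eta/2},\qquad\frac1{m-1}\sum_{h\ne g}\phi_{gh}(x)\ge(1-\eta)B.
\]

\textbf{Step 2: Most of the mass is on good pairs.} Fix $g$. Draw the array $\theta$, and then draw $X$ from $q^{-k}L_g$. The $k$ coordinates of this experiment are independent, and
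\[
\E[\chi(X_i)\mid\theta]=\nu\tanh(\lambda\theta_{g,i}),\quad\E[\,|\chi(X_i)|\mid\theta]=\nu.
\]
The variable $\ln L_g(X)$ is the sum of the terms
\[
\lambda\theta_{g,i}\chi(X_i)-|\chi(X_i)|\ln\cosh(\lambda\theta_{g,i}).
\]
Each term has mean $\nu I(\lambda)$ and absolute value at most $2\lambda$. So $\ln L_g(X)$ has mean at most $(1-\eta)H$ and variance $O(H)$. By Chebyshev's inequality, the first condition for goodness fails with probability $O(1/H)$.

Since $\E[\sgn(\theta_{g,i}-\theta_{h,i})\mid\theta_{g,i}]=\theta_{g,i}$, the variable $\psi_{gh}(X)$ has mean $\nu k\Lambda'(\lambda)/2=B$. Its variance is at most $k/4$. Thus $B-\phi_{gh}(X)$ is nonnegative, and its mean is at most $\E|B-\psi_{gh}(X)|\le\sqrt k/2$. By Markov's inequality, the second condition fails with probability at most $\sqrt k/(2\eta B)=o(1)$. We conclude that
\begin{equation}\label{eq:good}
\E\sum_xL_g(x)\,\mathbf 1\bigl((g,x)\text{ good}\bigr)=(1-o(1))q^k.
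\end{equation}

\textbf{Step 3: A fractional assignment.} Let $m_0=\lfloor(1-\eta)m\rfloor$ and
\[
Y(x)=\frac1{m_0}\sum_{g\le m_0}L_g(x)\,\mathbf 1\bigl(L_g(x)\le m^{1-\eta/2}\bigr).
\]
The summands are independent, so $Y(x)$ has mean at most $1$ and variance at most $m^{1-\eta/2}/m_0=o(1)$. Hence $\E\max\{Y(x)-1,0\}=o(1)$, uniformly in $x$. For $g\le m_0$, put
\[
\omega(g,x)=\frac{L_g(x)\,\mathbf 1((g,x)\text{ good})}{m_0\max\{1,Y(x)\}}.
\]
Then $\sum_g\omega(g,x)\le1$ and $\sum_x\omega(g,x)\le q^k/m_0$. The division by $\max\{1,Y(x)\}$ lowers the sum over $g$ by at most $\max\{Y(x)-1,0\}$. By~\eqref{eq:good}, for large $b$ we can therefore fix $\theta$ so that
\[
\sum_{g,x}\omega(g,x)\ge(1-\eta^2)q^k.
\]
Let $\mathcal K$ be the set of $g\le m_0$ with $\sum_x\omega(g,x)\ge q^k/m$. Every other $g\le m_0$ falls short of $q^k/m_0$ by at least $\eta q^k/m_0$, so there are at most $\eta m_0$ of them. Thus $|\mathcal K|\ge(1-3\eta)m$ for large $b$.

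\textbf{Step 4: The function.} For $\mathcal K'\subseteq\mathcal K$, the number of $x$ that form a good pair with some $g\in\mathcal K'$ is at least
\[
\sum_{g\in\mathcal K'}\sum_x\omega(g,x)\ge|\mathcal K'|\,q^k/m.
\]
By Hall's theorem, there are disjoint sets $\A_g$, $g\in\mathcal K$, of size $q^k/m$ such that $(g,x)$ is good for all $x\in\A_g$. Divide the remaining messages equally among the remaining indices. This defines $f$.

We have $\beta_g\ge(1-\eta)B$ for $g\in\mathcal K$, and $\beta_g\ge-B$ otherwise. Hence $\beta\ge(1-7\eta)B$. By~\eqref{eq:B}, $4qB+m+1\le5qm\sqrt k$, so Theorem~\ref{thm:code} applies for $t\ge t_0$, with $C=o(B)$. For large $b$,
\[
\Bigl(1-\frac1m\Bigr)(2\beta-C)\ge(1-9\eta)\,2B.
\]
The left inequality in~\eqref{eq:B} completes the proof.
\end{proof}

For $q=2$, Theorems~\ref{thm:main} and~\ref{thm:sharp} meet.

\begin{corollary}\label{cor:binary}
Let $r^*(k,m,t)$ be the minimum of $r_f(k,t)$ over the functions on $\F_2^k$ with $m=2^b$ preimage sets of equal size. As $b\to\infty$, uniformly in $k\ge b$ and $t\ge t_0$,
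\begin{multline*}
r^*(k,m,t)=2(2t+1)\Bigl(1-\frac1m\Bigr)\\
-(2+o(1))\,k\,G\Bigl(\frac{\ln m}{k}\Bigr).
\end{multline*}
If also $b=o(k)$, the subtracted term is $(1+o(1))\sqrt{\frac83k\ln m}$.
\end{corollary}

For $q>2$, Lemma~\ref{lem:G} shows that $G(R)\ge c\min\{\sqrt R,1\}$ for an absolute constant $c>0$. The losses in the two theorems then agree up to an absolute constant factor. The threshold $t_0$ is $O(\sqrt k)$ for fixed $q$ and $m$. It is polynomial in $m$ when $b/k$ is bounded away from zero.

\subsection{The Loss for an Individual Function}
Define the \emph{median radius} of $f$ by
\[
\rho_f=\min_{z\in\F_q^k}\frac1{m-1}\sum_gd_H(z,\A_g).
\]

\begin{corollary}\label{cor:every}
Let $f$ have $m>q$ values. For every $t$,
\[
\alpha_m\,r_f(k,t)\ge2t+1-2\rho_f.
\]
For infinitely many $t$, and for all large $t$ if $m$ is a power of $q$,
\[
\alpha_m\,r_f(k,t)\le2t+1-\rho_f+9+\frac{4qk}{m}\mathbf 1(q\mid m).
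\]
\end{corollary}
\begin{proof}
For the first bound, apply~\eqref{eq:pl1} to points of the sets $\A_g$ nearest to a minimising $z$. The triangle inequality gives $\bar d\le2\rho_f$. For the second, apply Theorem~\ref{thm:code} with $B=k/2$ and
\[
\phi_{gh}(x)=\tfrac12\bigl(d_H(x,\A_h)-d_H(x,\A_g)\bigr).
\]
On $\A_g$ the second distance vanishes, so $\beta_g\ge\rho_f/2$.
\end{proof}

\section{FCCs for Monomial Mappings}
We now identify $\F_{q^k}$ with $\F_q^k$ through an arbitrary basis, and consider $f(x)=x^n$. Let $\ell=\gcd(n,q^k-1)$ and $M=(q^k-1)/\ell$. The preimage sets are $\{0\}$ and the $M$ cosets of the group of $\ell$th roots of unity. The bound of~\cite[Theorem~3]{source} subtracts $k-k(\ell-1)/q^k\ge k(1-1/M)$ from its leading term. The next theorem replaces the role of $k$ by the radius of a Hamming ball with about $M$ points. Let $V_j=\sum_{i\le j}\binom ki(q-1)^i$.

\begin{theorem}\label{thm:mono}
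Let $f(x)=x^n$ with $M\ge2$, and put
\[
\sigma=\sum_{j=0}^{k-1}\frac{M}{M+(1-q^{-k})V_j}.
\]
Then, for every $t$,
\[
r_f(k,t)\ge\frac{2t+1-2\sigma}{\alpha_M}.
\]
Let $s$ be the least $j$ with $V_j\ge M$. If $s\le k/4$, then, with absolute implied constants, $\sigma\le s+O(1)$ and
\[
s-2\le\rho_f\le s+k/M+O(1).
\]
\end{theorem}

\begin{proof}
Let $\A_1,\dots,\A_M$ be the nonzero preimage sets. For $a\ne a'$, the equation $(z+a)^n=(z+a')^n$ has exactly $\ell-1$ solutions, since $(z+a)/(z+a')$ must be an $\ell$th root of unity other than $1$.

Fix $j$, choose $z$ uniformly, and let $Y_g$ be the number of points of $\A_g$ within distance $j$ of $z$. With $v=(1-q^{-k})V_j$, we have $\sum_g\E Y_g=v$ and
\[
\sum_g\E Y_g^2=v+V_j(V_j-1)\frac{\ell-1}{q^k}\le v+\frac{v^2}{M}.
\]
The last step uses $\ell-1\le(1-q^{-k})\ell$. The Cauchy--Schwarz inequality gives $\sum_g\Pr(Y_g>0)\ge Mv/(M+v)$. So the expected fraction of $g\in[M]$ with $d_H(z,\A_g)>j$ is at most $M/(M+v)$. Summing over $j$, we find a point $z$ with
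\[
\frac1M\sum_{g=1}^Md_H(z,\A_g)\le\sigma.
\]
Applying~\eqref{eq:pl1} to the nearest points of these $M$ sets proves the redundancy bound. Including the set $\{0\}$ gives $\rho_f\le\sigma+k/M$.

Now let $s\le k/4$. Comparing consecutive binomial coefficients shows that $V_{j+1}\ge2V_j$ for $j+1\le k/3$. The $j$th term of $\sigma$ is therefore at most $1$ for $j<s$, at most $2^{1+s-j}$ for $s\le j\le k/3$, and at most $2^{2-k/12}$ for $j>k/3$. Hence $\sigma\le s+O(1)$.

Finally, a ball of radius $j$ meets at most $V_j$ preimage sets. Consequently,
\[
M\rho_f\ge\sum_{j<s}(M-V_j)\ge sM-2V_{s-1}\ge(s-2)M.\qedhere
\]
\end{proof}

When $M\ge qk$ and $s\le k/4$, Corollary~\ref{cor:every} now shows that $\sup_t\,[\,2t+1-\alpha_{M+1}r_f(k,t)\,]$ lies between $s-O(1)$ and $2s+O(1)$, in every basis.

\begin{example}
Let $q=2$, let $k$ be even, and take $n=(2^k-1)/3$. Then $M=3$, $\alpha_3=2/3$, and $\sigma\to3/4$ as $k\to\infty$. Once $\sigma<5/6$, Theorem~\ref{thm:mono} gives $r_f(k,t)>3t-1$. Encoding the four function values by $t$ copies of the $[3,2,2]$ code uses $3t$ bits. Thus $r_f(k,t)=3t$ for all large even $k$ and all $t$. In comparison,~\eqref{eq:old} gives about $\frac43(2t+1)-\frac23k$.
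\end{example}

\section{Conclusion}
The loss of order $k$ in the general Plotkin-type bound for FCCs can always be replaced by a loss of order $\sqrt{kH}$. For binary functions with many equal preimage sets and large $t$, a matching construction determines the second term of the least possible redundancy. For $q>2$ we determine this term only up to a constant factor. The exact constant for these alphabets, and the least redundancy for $t$ below $t_0$, remain open.

\end{document}
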